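# MOST PERIODS ARE MINIMAL PERIODS FOR CONVEX SUPERQUADRATIC HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $H$ be a $C^1$ convex Hamiltonian on $R^{2n}$, positive off the origin and superquadratic at zero and at infinity. We prove that the minimal periods of its trajectories occupy more than 77 percent, in logarithmic measure, of every interval $[a,2a]$, and that every interval $[T,1.172\,T]$ contains one of them. The constants depend neither on $H$ nor on $n$. For merely superlinear $H$ the same estimate holds on a range of periods determined by the energy levels. For $n\ge3$ we construct a smooth convex superquadratic Hamiltonian which omits an interval of periods, so that "most" cannot be improved to "almost all".

**1. Introduction.** With $z=p+ix\in C^n$ and the real inner product $\langle\cdot,\cdot\rangle$, Hamilton's equations read
$$\dot z=i\nabla H(z).\tag{1.1}$$
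Let $\mathcal P$ be the set of minimal periods of the nonconstant periodic solutions. We ask how large $\mathcal P$ is forced to be by convexity. Throughout, we impose the *basic hypothesis* of Clarke [5]: $H$ is convex and of class $C^1$, $H(0)=0$, $H>0$ elsewhere, and $H(z)/|z|\to\infty$ as $|z|\to\infty$.

For subquadratic $H$, Clarke and Ekeland [6] obtained every minimal period by minimizing the dual action. Clarke [5] reached Hamiltonians of mixed growth through local minima, using a monotonicity condition in $p$ to make their periods minimal. He noted that the purely superquadratic case seemed to lie outside that method.

In that case Rabinowitz [14] found solutions of every period, assuming $\langle z,\nabla H\rangle\ge\mu H$ at infinity with $\mu>2$, and asked whether the period can be taken minimal. Ekeland [8] recovered such solutions, for convex $H$, as mountain passes of the dual action. After the work of Ambrosetti and Mancini [2] and of Girardi and Matzeu [11], Ekeland and Hofer [9] proved minimality when $H$ is $C^2$ with positive definite Hessian off the origin. Dong and Long [7] weakened definiteness to a condition along the solution. With no definiteness at all, the best result known to us is that of Fei, Kim and Wang [10]: a $C^2$ convex $H$ satisfying Rabinowitz's conditions has, for each $T$, a $T$-periodic solution of minimal period at least $T/2n$. This shows that $\mathcal P$ meets every interval $[a,2na]$. The proofs in [7, 9, 10] use second derivatives and do not apply under the basic hypothesis.

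We write $|S|_*=\int_S dT/T$ for the logarithmic measure of $S\subset(0,\infty)$.

**THEOREM 1.1.** *Let $H$ satisfy the basic hypothesis, and suppose that $H(z)/|z|^2$ tends to $0$ at the origin and to $\infty$ at infinity. Then for every $a>0$*
$$\big|\,[a,2a]\setminus\mathcal P\,\big|_*\le\log(4-2\sqrt2).$$
*The same holds if instead $H\le C(|x|^{1+r}+|p|^{1+s})$ near the origin and $H\ge C^{-1}(|x|^{1+R}+|p|^{1+S})$ near infinity, for positive constants with $rs>1$ and $RS>1$.*

Here $4-2\sqrt2=1.1715\ldots$ and $\log_2(4-2\sqrt2)<0.229$. Thus the bound $2n$ on the ratio of the endpoints of a gap in $\mathcal P$ is replaced by $1.172$, and $\mathcal P$ fills most of every octave. The second set of hypotheses reverses the inequalities of [5, Theorem 1.1].

Theorem 1.1 is a case of a result with no further growth condition. Let $c(E)$ be the least action $\frac12\oint\langle z,-i\,dz\rangle$ of a periodic solution of energy $E>0$, and put
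$$T_-=\inf_{E>0}\frac{c(E)}E,\qquad T_0=\liminf_{E\to0}\frac{c(E)}E,\qquad T_+=\sup_{E>0}\frac{c(E)}E .$$

**THEOREM 1.2.** *Let $H$ satisfy the basic hypothesis.*

(i) *The interval $(T_0,T_+)$ is contained in $\mathcal P$.*

(ii) *For an integer $k\ge2$, let $\mathcal E_k$ be the set of $T$ in $(T_-,T_+)$ such that none of $T,T/2,\dots,T/(k-1)$ lies in $\mathcal P$. Then for every $a>0$*
$$|\mathcal E_k\cap[a,ka]|_*\le\log\kappa_k,\qquad \kappa_k:=2k-2\sqrt{k^2-k}=1+\frac1{4k}+O(k^{-2}).$$

The main assertion is (ii). Part (i) removes the monotonicity condition from [5, Theorem 4.1] and enlarges its range. It rests on the relation between periods and slopes of $c$, which Neduv [13] used for smooth strictly convex Hamiltonians.

An exceptional set of positive measure cannot be avoided.

**THEOREM 1.3.** *For each $n\ge3$ there is a $C^\infty$ convex $H$ on $C^n$, equal to a positive multiple of $|z|^4$ near the origin and to another outside a compact set, for which $\mathcal P$ misses an open interval.*

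That interval is short, and we do not know whether $4-2\sqrt2$ is the best constant.

To prove Theorem 1.2(ii) we study the mountain pass value $m(T)$ of the dual action for all $T$ at once. If the mountain pass is a repeated orbit, then $m$ must fall steeply at $T$. The same orbit, run through once, bounds $m$ from above at smaller periods. A monotone function can do both only on a small set. The unwinding of a repeated orbit comes from [5, 6], and comparisons of action at a single period appear in [2, 11]. Differentiating a minimax value is Struwe's device [15], in the form given by Jeanjean [12].

In §2 we produce the critical points, and in §3 we estimate the set of periods at which they can be repeated. Theorems 1.1 and 1.2 are proved in §4. The example occupies §5, which is independent of the rest.

**2. Critical values of the dual action.** Let $G$ be the convex conjugate of $H$. It is finite, nonnegative and superlinear, and $G(0)=0$. Let $X$ be the space of continuous $1$-periodic functions $u:R\to C^n$ of mean zero, with the uniform norm. Set
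$$z_u(s)=i\int_0^su,\qquad \mathcal A(u)=\frac12\int_0^1\langle z_u,u\rangle,\qquad\mathcal G(u)=\int_0^1G(u).$$
Then $\mathcal A'(u)v=\int_0^1\langle z_u,v\rangle$. After a change of time scale, the dual action of [5] is
$$J_T(u)=T\mathcal G(u)-T^2\mathcal A(u).$$
We call $u$ *critical* if $u=\nabla H(Tz_u+e)$ for some constant $e$. In that case $Z(t)=Tz_u(t/T)+e$ is a $T$-periodic solution of (1.1). If $E$ is its energy, Fenchel's equality gives
$$\mathcal G(u)+E=2T\mathcal A(u).\tag{2.1}$$

2.1. *The mountain pass.* Let $h_E$ be the support function of $K_E=\{H\le E\}$. We use Clarke's principle for prescribed energy ([3, 4]; see [1, §2] for this form): the least action $c(E)$ is attained, is positive, and satisfies
$$c(E)=\min\Big\{\frac{\big(\int_0^1h_E(u)\big)^2}{4\mathcal A(u)}:\ u\in X,\ \mathcal A(u)>0\Big\}.\tag{2.2}$$
The right side is monotone in the convex body and homogeneous of degree two. Since $K_E\subset K_{\lambda E}\subset\lambda K_E$ for $\lambda\ge1$, the function $c$ is continuous. Since $K_E$ shrinks to the origin, $c(0+)=0$. From $G\ge h_E-E$ we get
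$$\mathcal G(u)+E\ge2\sqrt{c(E)\mathcal A(u)}\qquad\text{whenever }\mathcal A(u)>0.\tag{2.3}$$
If $Z$ attains $c(E)$ and has minimal period $t$, then $u_E(s)=\nabla H(Z(ts))$ satisfies
$$\mathcal A(u_E)=c(E)/t^2,\qquad\mathcal G(u_E)=2c(E)/t-E.\tag{2.4}$$

Let $m(T)$ be the infimum of $\max J_T$ over continuous paths in $X$ from $0$ to the set $\{J_T<0\}$.

**LEMMA 1.** *On $(T_-,T_0)$ the function $m$ is finite, positive and nonincreasing.*

PROOF. By (2.4), $J_T(u_E)\le c(E)-TE$, which is negative for some $E$ when $T>T_-$. So $m(T)$ is finite.

When $T<T_0$, choose $E_1$ such that $c(E)>TE$ on $(0,E_1]$. By (2.3), $J_T(u)\ge c(E)-TE$ if $T^2\mathcal A(u)=c(E)$. Hence $J_T\ge0$ wherever $T^2\mathcal A\le c(E_1)$. Every path therefore meets $\{T^2\mathcal A=c(E_1)\}$, and $m(T)\ge c(E_1)-TE_1>0$.

Finally, convexity gives $J_T(Su/T)\le J_S(u)$ for $S<T$. □

2.2. *Existence of critical points.* Since $J_T$ need not be differentiable, we give the deformation argument in full.

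**PROPOSITION 2.1.** *If $m$ is differentiable at $T\in(T_-,T_0)$, there is a critical $u$ with*
$$J_T(u)=m(T),\qquad T\mathcal G(u)\le2m(T)-Tm'(T).$$

PROOF. For $u\in X$ let $e$ minimize $\int H(Tz_u+e)$, and put $v(u)=\nabla H(Tz_u+e)$. Then $v(u)\in X$. If $e'$ is another minimizer, $H$ is affine on each segment $Tz_u(s)+[e,e']$, so its gradient is constant there. Thus $v(u)$ is well defined. The minimizers stay bounded when $z_u$ does, and it follows that $v:X\to X$ is continuous.

Put $\nu=1/T$, $\Xi_\nu=T^{-2}J_T=\nu\mathcal G-\mathcal A$, and
$$D(u)=\nu\int_0^1\{G(u)+H(Tz_u+e)-\langle u,Tz_u+e\rangle\}\ge0 .$$
For $0\le\varepsilon\le1$, convexity of $G$ and Fenchel's equality for $v(u)$ give
$$\Xi_\nu\big(u+\varepsilon(v(u)-u)\big)\le\Xi_\nu(u)-\varepsilon D(u)+\varepsilon^2|\mathcal A(v(u)-u)|.\tag{2.5}$$
A bound on $\mathcal G(u)$ bounds $u$ in $L^1$. It therefore bounds $z_u$ and $v(u)$ uniformly, and with them $|\mathcal A(v(u)-u)|$.

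The mountain pass value of $\Xi_\nu$ is $\xi(\nu)=\nu^2m(1/\nu)$. For small $h>0$ take a path admissible for $\nu+h$ on which $\Xi_{\nu+h}\le\xi(\nu+h)+h^2$. It is also admissible for $\nu$, because $\Xi_{\nu+h}=\Xi_\nu+h\mathcal G$. Its *top* is the part where $\Xi_\nu\ge\xi(\nu)-h^2$. On the top,
$$\Xi_\nu=\xi(\nu)+O(h),\qquad\mathcal G\le\xi'(\nu)+o(1).$$

We claim that the infimum of $D$ over the top tends to $0$ with $h$. Otherwise $D\ge\delta>0$ there, for a sequence of values of $h$. Replace each point $u$ of the path by $u+\varepsilon\chi(u)(v(u)-u)$, where $\chi$ is continuous with values in $[0,1]$, vanishes off the top, and equals $1$ where $\Xi_\nu\ge\xi(\nu)$. The endpoints do not move. For a small $\varepsilon$ independent of $h$, (2.5) shows that $\Xi_\nu$ drops by at least $\varepsilon\chi\delta/2$. For small $h$ the new path lies strictly below $\xi(\nu)$, which is impossible.

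We thus have $u_j$ with $\Xi_\nu(u_j)\to\xi(\nu)$, $D(u_j)\to0$ and $\limsup\mathcal G(u_j)\le\xi'(\nu)$. As $G$ is superlinear, the $u_j$ are uniformly integrable. Along a subsequence, $u_j\to u$ weakly in $L^1$, and $Tz_{u_j}+e_j\to Z:=Tz_u+e$ uniformly. Then $\mathcal A(u_j)\to\mathcal A(u)$, and
$$\lim\mathcal G(u_j)=\int\{\langle u,Z\rangle-H(Z)\}\le\mathcal G(u)\le\liminf\mathcal G(u_j).$$
Equality holds throughout. So $u=\nabla H(Z)$, $\Xi_\nu(u)=\xi(\nu)$, and $\mathcal G(u)\le\xi'(\nu)=2m(T)/T-m'(T)$. □

**3. Repeated orbits.** Fix $k\ge2$ and put $g(\theta)=4k(\theta-1)/\theta^2$. This function increases on $[1,2]$, with $g(1)=0$ and $g(\kappa_k)=1$.

3.1. *Two inequalities.*

**PROPOSITION 3.1.** *Suppose that $T\in\mathcal E_k\cap(T_-,T_0)$ and that $m'(T)$ exists. Then there is $\theta=\theta(T)$ in $(1,2)$ such that*
$$-\frac{Tm'(T)}{m(T)}\ge\frac{2-\theta}{\theta-1},\tag{3.1}$$
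$$m(T)\ge g(\theta)\,m(S)\quad\text{for all }S\in(T_-,T_0)\text{ with }S>\theta T/k.\tag{3.2}$$

PROOF. Take $u$ from Proposition 2.1, and write $\mathcal G,\mathcal A$ for $\mathcal G(u),\mathcal A(u)$. Since $m(T)>0$, the corresponding solution is nonconstant and has positive energy. By (2.1), $\mathcal A>0$ and $\theta:=\mathcal G/(T\mathcal A)<2$. Also
$$m(T)=(\theta-1)T^2\mathcal A,$$
so $\theta>1$ and $T\mathcal G=m(T)\theta/(\theta-1)$. The inequality in Proposition 2.1 is now (3.1).

Because $T\in\mathcal E_k$, the function $u$ has period $1/j$ for some $j\ge k$. Then $\tilde u(s)=u(s/j)$ belongs to $X$, with $\mathcal G(\tilde u)=\mathcal G$ and $\mathcal A(\tilde u)=j\mathcal A$. For $0\le\lambda\le1$ we have
$$J_S(\lambda\tilde u)\le\lambda S\mathcal G-k\lambda^2S^2\mathcal A\le\frac{\mathcal G^2}{4k\mathcal A}=\frac{m(T)}{g(\theta)} .$$
If $S>\theta T/k$, the middle expression is negative at $\lambda=1$. The segment from $0$ to $\tilde u$ is then an admissible path for $J_S$, which gives (3.2). □

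3.2. *The measure estimate.*

**PROPOSITION 3.2.** *Let $F\subset[a,ka]\cap(T_-,T_0)$ be a compact set at each point of which (3.1) and (3.2) hold for some $\theta(T)\in(1,2)$. Then $|F|_*\le\log\kappa_k$.*

PROOF. We may assume that $F$ has more than one point. Taking $S=T$ in (3.2) gives $\theta(T)\le\kappa_k<k$. Put
$$b=\max\Big\{\min F,\ \sup_{T\in F}\theta(T)T/k\Big\}<\max F.$$
For $b<T<T_0$ define $\Theta(T)\in(1,\kappa_k]$ by $g(\Theta(T))=m(T)/m(b+)$. This function is nonincreasing.

Let $T\in F$ with $T>b$. Letting $S$ decrease to $b$ in (3.2), we find $\theta(T)\le\Theta(T)$. Since $\theta g'(\theta)/g(\theta)=(2-\theta)/(\theta-1)$, (3.1) yields
$$-\frac{T\Theta'(T)}{\Theta(T)}=-\frac{Tm'(T)}{m(T)}\cdot\frac{\Theta-1}{2-\Theta}\ge\frac{2-\theta}{\theta-1}\cdot\frac{\Theta-1}{2-\Theta}\ge1 .$$
The integral of the derivative of the monotone function $-\log\Theta$ is at most its increment. Hence
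$$|F\cap(b,T]|_*\le\log\frac{\kappa_k}{\theta(T)}.\tag{3.3}$$
For $T\in F$ with $T\le b$ this is trivially true.

If $b=\min F$, take $T=\max F$ in (3.3). Otherwise cover $F$ by $[a,b]$, $(b,T]$ and $[T,ka]$, to obtain for every $T\in F$
$$|F|_*\le\log\frac ba+\log\frac{\kappa_k}{\theta(T)}+\log\frac{ka}T=\log\kappa_k+\log\frac{kb}{\theta(T)T}.$$
By the definition of $b$, the last term has infimum zero. □

**4. Trajectories of prescribed minimal period.**

PROOF OF THEOREM 1.2. (i) Let $T_0<T<T_+$. The function $c(E)-TE$ tends to $0$ at $0$, is positive somewhere, and is negative at arbitrarily small $E$. It therefore has a local minimum at some $E_0>0$. Put $c_0=c(E_0)$, and let $t$ be the minimal period of a solution attaining $c_0$. Apply (2.3) to $u_{E_0}$ and use (2.4). For $E$ near $E_0$,
$$c_0+T(E-E_0)\le c(E)\le\frac{(2c_0+t(E-E_0))^2}{4c_0}.$$
The outer expressions agree at $E_0$, so their derivatives agree there. Thus $t=T$.

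(ii) First, $\mathcal P$ is measurable. Indeed, the pairs $(T,u)$ with $u$ critical form a $\sigma$-compact subset of $(0,\infty)\times X$, by Ascoli's theorem. Those for which $u$ is nonzero and has minimal period $1$ form a relatively open subset. Its projection $\mathcal P$ is therefore $\sigma$-compact.

By (i), $\mathcal E_k\subset(T_-,T_0]$. By Lemma 1, $m$ is differentiable almost everywhere. Propositions 3.1 and 3.2 and inner regularity of the measure give the estimate. □

PROOF OF THEOREM 1.1. The least action on the ellipsoid $|x|^2/\gamma^2+|p|^2/\alpha^2=1$ is $\pi\gamma\alpha$. Under the first hypotheses, comparison of $K_E$ with balls shows that $c(E)/E$ tends to $\infty$ at $0$ and to $0$ at $\infty$.

Under the second, comparison with ellipsoids bounds $c(E)$ below by a multiple of $E^{1/(1+r)+1/(1+s)}$ for small $E$, and above by a multiple of $E^{1/(1+R)+1/(1+S)}$ for large $E$. Both exponents are less than $1$.

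In either case $T_-=0$ and $T_+=\infty$, and we apply Theorem 1.2(ii) with $k=2$. □

The same comparisons show, in the notation of [5], that $T_0\le t_0$ and $T_+\ge\pi\sup\gamma\alpha/h(\gamma,\alpha)$. So Theorem 1.2(i) contains [5, Theorem 4.1].

**5. An interval of omitted periods.** Notation in this section is independent of §§2–4. We put $I_j=|z_j|^2/2$, and write periods near $2\pi$ as $2\pi/\varpi$. A Hamiltonian *has a gap* if $\mathcal P$ misses a neighborhood of $2\pi$. Fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $0<\sigma'\le2$ in between. Let $\phi(t)=\int_0^t\sigma$.

5.1. *Transitions.* The first lemma is Yorke's argument [16] in a rotating frame.

**LEMMA 2.** *Let $Q=\sum k_jI_j$ with $k_j\in\{0,1,2\}$. Let an open set $U$ and a function $H$ on $U$ be invariant under the flow of $Q$, with $\|D^2(H-Q)\|\le1/2$. If $|\varpi-1|\le1/10$, every solution in $U$ of period $2\pi/\varpi$ is a trajectory of $\varpi Q$ made of critical points of $H-\varpi Q$.*

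PROOF. The curve $\tilde z_j=e^{-i\varpi k_jt}z_j$ is a $2\pi/\varpi$-periodic trajectory of $H-\varpi Q$. So $|\tilde z''|\le0.7\,|\tilde z'|$. Wirtinger's inequality $\|\tilde z''\|_2\ge\varpi\|\tilde z'\|_2$ forces $\tilde z$ to be constant. □

For $\omega\in((0,3)\setminus\{1\})^n$ let $Q_\omega=\sum\omega_jI_j$. The *type* of $\omega$ is the set $\{j:\omega_j>1\}$. A *transition* from $\omega$ to $\omega'$ is a smooth convex Hamiltonian with a gap which equals, up to constants, $Q_\omega$ near $0$ and $Q_{\omega'}$ near infinity. For a *rough transition* we replace the condition at infinity by this one: $\omega'$ has no integer entry, and $H-Q_{\omega'}$ and its gradient are bounded.

**LEMMA 3.** (a) *Transitions can be composed.*

(b) *Vectors of the same type are joined by a transition.*

(c) *A rough transition from $\omega$ to $\omega'$ yields a transition from $(\omega,\omega'')$ to $(\omega',\omega'')$, for any list $\omega''$ of nonintegers in $(0,3)$, possibly empty.*

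PROOF. (a) If $H_1$ ends and $H_2$ begins at $\omega'$, take $H_1+L^2H_2(\cdot/L)-Q_{\omega'}$ with $L$ large. An invariant ellipsoid separates the two parts, and the rescaling preserves periods.

(b) Take $Q_\omega+\sigma(\delta\log|z|)(Q_{\omega'}-Q_\omega)$ with $\delta$ small. It is convex and depends only on the $I_j$. Its frequencies $\partial H/\partial I_j$ stay in a compact subset of $(0,3)\setminus\{1\}$. So in a solution of period $2\pi/\varpi$ every nonzero component has frequency $2\varpi$, and the period is not minimal.

(c) Let $H_1$ be the direct sum of $H$ and $Q_{\omega''}$, which has a gap, and let $Q=Q_{(\omega',\omega'')}$. Put
$$H_2=H_1+\phi\big((1+\delta)Q-H_1-L\big).$$
Then $D^2H_2\ge(1-\phi')D^2H_1+\phi'(1+\delta)D^2Q\ge0$. Also $|\nabla H_2-\nabla Q|\le C+3\delta|z|$, with $C$ independent of $L$. As $Q$ has no integer frequency, variation of constants shows, for small $\delta$, that all solutions with period near $2\pi$ lie in a ball independent of $L$. For large $L$, $H_2=H_1$ on that ball. Near infinity $H_2=(1+\delta)Q+$ const, and we finish by (a) and (b). □

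On $C^2\setminus\{0\}$ let $u=z_1/z_2^2$, a point of the Riemann sphere. For a function of a real variable $\tau$ and a point of a sphere, a *level point* is a point where the derivative along the sphere vanishes. Its *slope* is the derivative in $\tau$ there.

**LEMMA 4.** *On $C^2$ there is a rough transition from type $\{1\}$ to type $\{1,2\}$.*

PROOF. Let $\tau=2I_1+I_2$. The map $(\tau,u)$ is invariant under the flow of $\tau$, and is a submersion where $z_2\ne0$.

Choose smooth functions $f_+\ge f_-$ of $\tau$, both equal to $-\tau$ near $0$ and to the same function $\tau+$ const near infinity. Arrange that $f'_\pm$ vanishes only at one point $t_\pm$, with $t_+\neq t_-$ and $f_+>f_-$ at both. Regard $u$ as a unit vector in $R^3$. Choose a smooth unit vector $e(\tau)$ such that $\pm e(\tau)$ is the point $u=\infty$ for $\tau$ near $t_\pm$. Put
$$F=\tfrac12(f_++f_-)+\tfrac12(f_+-f_-)\langle u,e(\tau)\rangle .$$
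Where $f_+>f_-$, the level points are $\pm e$, with slopes $f_\pm'$. Elsewhere the slope is $f_+'=f_-'$. So the slopes at level points with $u\ne\infty$ are bounded away from zero.

For small $\varepsilon$, the function $H=\tau+\varepsilon F$ is convex. By Lemma 2, a solution of period $2\pi/\varpi$ with $z_2\ne0$ gives a level point of slope $(\varpi-1)/\varepsilon$, which is excluded for $\varpi$ near $1$. A solution with $z_2=0$ has period $\pi/\varpi$. □

The substance of the example is the passage of the first frequency through $1$.

**PROPOSITION 5.1.** *On $C^3$ there is a rough transition from type $\emptyset$ to type $\{1\}$.*

The idea is to postpone the orbit that this passage would create. We carry it along a thin tube until the first frequency reaches $2$, where a doubly covered orbit absorbs it. We first do this with a nonconvex model, and then make the model convex by a symplectic change of variables.

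5.2. *The model.* Write points of $C^3$ as $(z,x)$, with $z\in C^2$ and $x\in C$. With $I=I_1+I_2$, put
$$\tau=I+a(I)I_1 .$$
Here $a$ is smooth and nondecreasing, vanishes exactly on $[0,12]$, and equals $1$ for large $I$. We take $|Ia'|+|I^2a''|$ so small that $D^2\tau\ge1/2$, $Ia'\le1/10$ and $a(14)\le1/10$. Fix $d>15$ such that $\tau=2I_1+I_2$ where $\tau\ge d$. We abbreviate $\sigma_j=\sigma(\tau-j)$, and call $\{z_1=0\}$ the *axis*. We also fix the following.

* $y$ is the image of $u$ under a diffeomorphism of the Riemann sphere which is the identity near $0$, sends $\infty$ to $1$, and sends $-1$ and $1/6$ outside the closed unit disc.
* $h(r)=\frac14e^{-1/r^2}$, $h_0=h(|u|)$ and $h_1=h(|y-1|)$. The last two are smooth on the sphere.
* $\beta$ is smooth and nonincreasing. It equals $1$ on $[0,1/4]$, $h(1-r)$ on $[1/2,1)$, and $0$ on $[1,\infty)$.
* $b_0$ is a smooth radial function on $C$. It equals $2|v|^2$ near $0$ and for $|v|\ge0.9$, equals $1$ for $0.6\le|v|\le0.8$, and has positive radial derivative at all other $v\ne0$. We put $b=b_0-2|v|^2$.
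* $b_1$ is a smooth bump, radial about $v=0.7$, supported in $|v-0.7|\le0.05$. It equals $1$ at the center and has negative radial derivative in the punctured open disc.

For a small $\varrho_0\in(0,1)$, such that $y=u$ when $|u|\le\varrho_0$, define
$$g=q(\tau)-\sigma_{12}(1-\sigma_{d+1})h_0-\sigma_{d+1}(1-\sigma_{d+7})h_1,$$
$$\lambda=2\tau(1-\sigma_{d+3})+(1-\sigma_{d+7})A(\tau)h_1,\qquad f=g-\lambda,$$
$$\mu=(1-\sigma_{d+7})\,\mu_0\,\beta(|y|/\varrho),\qquad\mu_0=M-M_1\tau,\qquad\varrho=\varrho_0+(1-\varrho_0)\sigma_{d+5}.$$
The smooth function $q$ equals $\tau$ for $\tau\le d+6$, and satisfies $q'\le1$ everywhere and $q'=-M_2$ for $\tau\ge d+7$. The smooth function $A$ is nondecreasing and vanishes for $\tau\le d+2$.

**LEMMA 5.** *One can choose $A$, $M_1\ge2$, $M$ and $M_2$, independently of $\varrho_0$, so that $\mu_0>1$ on $[0,d+8]$ and the following holds where $\tau\ge d$ and $y\ne1$. The slope has modulus at least $1/4$ at every level point of $f$, at every level point of $g$ with $|y|\le1$, and at every level point of $g+\mu$ with $\mu>0$.*

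PROOF. First let $\tau\le d+7$. For $\tau\le d+6$ we have $1/2\le\partial_\tau g\le3/2$. For $\tau\ge d+2$ the only level points of $f$ and $g$ are $y=1$ and $y=\infty$. This settles $g$.

For $\tau\le d+3$ we have $\partial_\tau f\le-1/2$. On $[d+3,d+7]$ the slope of $f$ at $y=\infty$ is at most $-1$ if $A'$ is large there. This settles $f$.

Let $C_1$ bound $|\nabla_yg|$ on $|y|\le1$. At a level point of $g+\mu$ with $r=|y|/\varrho<1$ we have $\mu_0|\beta'(r)|\le|\nabla_y\mu|\le C_1$, and the slope is
$$\partial_\tau g-M_1\beta(r)+r\varrho'|\nabla_y\mu|,\qquad0\le\varrho'\le2 .$$
If $r\le1/2$, this is at most $-1$ for large $M_1$. If $r>1/2$ and $\tau\le d+6$, then $\beta\le|\beta'|\le C_1/\mu_0$, so the slope is at least $1/4$ for large $M$. The case $r>1/2$, $\tau\ge d+6$ does not occur. There $\varrho=1$, $\nabla_y g$ points toward $1$ and $\nabla_y\mu$ points toward $0$. We would need $y=r$ and $h'(1-r)=\mu_0h'(1-r)$, whereas $\mu_0>1$.

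For $\tau\ge d+7$ all the slopes are at most $-1$ if $M_2$ is large. □

Put
$$K(\tau,v)=-\tau+2\tau b_0(v)+\mu_0b_1(v).$$
For $0<\tau\le12$ its slope at a zero of $\nabla_vK$ is $-1$, $1$ or $1-M_1$. So $K$ has no critical point there.

Let $w=z_1\bar z_2/(|z_2||z|)$. It identifies the part $z_2\neq0$ of $CP^1$ with the open unit disc, and $b_0(w)$, $b_1(w)$ extend smoothly to $CP^1$.

**LEMMA 6.** *There is a smooth function $F$ on $(0,5]\times CP^1$ without critical points, equal to $K(\tau,w)$ for $\tau\ge4$ and to $\mathrm{const}-M_3\tau$, with $M_3>0$, for $\tau\le1$.*

PROOF. The discs $|w|\le0.6$ and $|w-0.7|\le0.05$ are disjoint. Carry them to opposite polar caps by a diffeomorphism that is radial on each, and pull back a height function. This gives $j\ge0$ on $CP^1$, radially increasing on the first disc and radially decreasing on the second, whose only critical points are the two centers. With the smooth functions $b_-=\min(b_0,1)$ and $b_+=b_0-b_-$, put
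$$F_*=-\tau+2\tau(b_-+\sigma_3b_+)+\mu_0b_1+(1-\sigma_2)j .$$
At the two centers the slope is negative. For $\tau<3$ there are no other level points. For $\tau\ge3$ the others have $b_-=1$ and $b_1=0$, hence slope at least $1$.

Take $F=\sigma_1F_*+F_1(\tau)$, where $F_1$ is nonincreasing, vanishes for $\tau\ge3$, and has derivative $-M_3$ on $[0,2]$ with $M_3$ large. □

The remaining ingredients are these.

* $R>1$ satisfies $\langle v,\nabla_vK\rangle>8\tau(|v|^2-R^2)$ for all $v$ and $8\le\tau\le12$.
* $\alpha=\alpha_0\hat\alpha(\tau)$, where $\hat\alpha\ge0$ is a fixed smooth function supported in $[5,14]$, with $\hat\alpha'>0$ on $(5,13]$. We put $H_0=\tau+2\alpha^2|z_1|^2$.
* $\ell(\tau)>0$ is smooth, equal to $1$ near $0$ and to $4\tau$ for $\tau\ge1$.
* $\chi(\tau,|u|)\in[0,1]$ is a fixed cutoff. It equals $1$ if $|u|\le1$ or $\tau\ge11$, and $0$ if $|u|\ge2$ and $\tau\le10$.
* $\Lambda(\tau,u)\ge0$ is smooth and vanishes exactly on $\mathcal T=\{\tau\le8\}\cup\{\tau\le d+8,\ |y|\le\varrho\}$. It depends only on $(\tau,|u|)$ for $\tau\le d+1$, and is constant for $\tau\ge d+9$.

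For small $\eta>0$ set $\alpha_\eta=\alpha+\eta(1-\sigma_6)$, which is nondecreasing and at least $\eta$ on $[4,8]$. Set also
$$\theta=\tfrac\pi2(1-\sigma_8),\qquad v=x\cos\theta+\eta^{-1}\alpha w\sin\theta .$$
Define
$$W=\begin{cases}\eta^2\{F+\ell|x|^2\},&\tau\le5,\\ \eta^2\{K(\tau,\alpha_\eta w/\eta)+4\tau|x|^2\}-2\alpha^2|z_1|^2,&4\le\tau\le8,\\ \eta^2\{f+(2\lambda+\Lambda)|x|^2+\chi\lambda b(v)+\mu b_1(v)\},&\tau\ge7.\end{cases}$$
The last two formulas agree on $[7,8]$. Indeed $|z_1|^2=2\tau|w|^2$ there, and $b(v)$, $b_1(v)$ vanish unless $w=O(\eta)$, in which case $\chi=1$ and $\mu=\mu_0$. The model is the smooth function
$$\tilde H=H_0+\eta^2q+V+\Omega\,(W-\eta^2q),$$
$$V=\sqrt\eta\,\phi(|x|^2/R^2-1),\qquad\Omega=1-\sigma(|x|/R-3).$$

The parameters still free are chosen in this order: $\alpha_0$; a function $\gamma$ (see §5.4); $\varrho_0$; a number $r_0$ (see §5.4); $\Lambda$; $\eta$; and last the allowed size of $|\varpi-1|$. Constants in $O(\cdot)$ may depend on everything chosen before $\eta$. Differentiating the formulas gives:

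(5.1) *For $|x|\le4R$, the function $W-\eta^2q$, its first derivatives, and those second derivatives which involve $x$ are $O(\eta)$. Its second derivatives in $z$ are bounded by $C\alpha_0^2+O(\eta)$, where $C$ is fixed before $\alpha_0$.*

Near the origin $\tilde H$ is quadratic up to a constant, with frequencies $(1-M_3\eta^2,\,1-M_3\eta^2,\,2\eta^2)$. These are of type $\emptyset$. Moreover $\tilde H-Q_{\omega'}$ and its gradient are bounded for $\omega'=(2-2M_2\eta^2,\,1-M_2\eta^2,\,2\sqrt\eta/R^2)$, which is of type $\{1\}$.

5.3. *Periodic solutions of the model.*

**LEMMA 7.** *Suppose that $\tau\ge11$, $|x|\le2R$ and $\nabla_x\tilde H=0$. Then $d_zW=\eta^2d\Phi$, where $\Phi=f$, or $\Phi=g$ and $|y|\le1$, or $\Phi=g+\mu$ and $\mu>0$.*

PROOF. Here $W=\eta^2\{f+\lambda b_0(x)+\mu b_1(x)+\Lambda|x|^2\}$. Off $\mathcal T$ we have $\mu=0$ and $\Lambda>0$, so $x=0$ and $\Phi=f$.

On $\mathcal T$ we have $\Lambda=0$ and $d\Lambda=0$. The functions $V$ and $b_0$ are radially nondecreasing, and are constant near the support of $b_1$. Hence $\lambda\,db_0=\mu\,db_1=0$. So $b_0\in\{0,1\}$ unless $\lambda=0$, and $b_1\in\{0,1\}$ unless $\mu=0$. The nonnegative functions $\lambda,\mu$ have zero differential where they vanish, and $b_1=1$ implies $b_0=1$. The claim follows from $d_zW=\eta^2(df+b_0d\lambda+b_1d\mu)$. □

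**LEMMA 8.** *If $\alpha_0$ and then $\eta$ are small, $\tilde H$ has a gap.*

PROOF. Consider a nonconstant solution of period $2\pi/\varpi$. Where $|x|\ge3R/2$ we have $\dot x=2i\sqrt\eta\,x/R^2+O(\eta)$. If the solution met $|x|\ge2R$, it would stay in that region, and $\arg x$ would advance by a small positive amount in one period. So $|x|<2R$ throughout. Along the solution $\tau$ varies by $O(\eta)$, and one of three cases occurs.

*Case 1: $\tau<12$.* Here $\tau=I$, and Lemma 2 applies with $Q=\tau$. The origin is a nondegenerate critical point of $\tilde H-\tau$. By compactness it is enough to show that there is no other with $\tau\le12$ and $|x|\le2R$.

For $\tau\le8$ a critical point has $x=0$. The range $\tau\le5$ is covered by Lemma 6. On $[4,8]$ the function is $\eta^2K(\tau,\alpha_\eta w/\eta)$. Where $z_2\neq0$, this is $\eta^2K$ composed with a submersion. On $z_2=0$ it equals $\tau(4\alpha_\eta^2-\eta^2)$, whose derivative is positive.

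For $8\le\tau\le12$, (5.1) shows that a critical point has $z_1=O(\eta)$. Near such a point
$$\tilde H-\tau=V+\eta^2\{K(\tau,v)+4\tau|v'|^2\},\qquad v'=-x\sin\theta+\eta^{-1}\alpha w\cos\theta,$$
and $(\tau,v,v')$ is a submersion. If $|x|\ge R$, the derivative under dilation of $(v,v')$ is positive, by the choice of $R$. If $|x|<R$, then $V=0$, and $K$ has no critical point.

*Case 2: $11<\tau<d+1$.* Here $\tilde H$ depends on $z$ only through $I_1,I_2$, which are conserved. By Lemma 2 with $Q=0$, applied to the variable $x$, the point $x$ is constant and $\nabla_x\tilde H=0$. Each $z_j$ rotates with frequency $\omega_j=\partial\tilde H/\partial I_j$.

We have $1/2<\omega_2<3/2$ and $1+\varepsilon<\omega_1<5/2$ for some $\varepsilon>0$. The lower bound on $\omega_1$ comes from $\alpha$ for $\tau\le13$, and from $a$ for $\tau\ge13$. So $\omega_1=2\varpi$ if $z_1\ne0$, and $\omega_2=\varpi$ if $z_2\ne0$.

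If $z_1=0$, Lemma 7 gives $(\omega_2-1)/\eta^2\in\{-1,1,1-M_1\}$, which is excluded for $\varpi$ near $1$.

If $z_1z_2\ne0$, then $\tau>14$, since otherwise $\omega_1<3/2$. Put $\partial=\partial/\partial I_1-2\,\partial/\partial I_2$. Then $\partial\tau=a-1-a'I_1\le0$ and $\partial|u|>0$, while each $\Phi$ of Lemma 7 has negative derivative in $|u|$. Hence
$$0=\omega_1-2\omega_2=(1+\eta^2\Phi_\tau)\,\partial\tau+\eta^2\Phi_{|u|}\,\partial|u|<0,$$
a contradiction. So $z_2=0$, and $\pi/\varpi$ is a period.

*Case 3: $\tau>d$.* Lemma 2 applies with $Q=\tau=2I_1+I_2$. If $z_2\ne0$, Lemma 7 gives a level point of slope $(\varpi-1)/\eta^2$, contrary to Lemma 5 when $|\varpi-1|<\eta^2/4$. So again $z_2=0$, and $\pi/\varpi$ is a period. □

5.4. *Making the model convex.* Put
$$s_0=\frac{z_1z_2^{13}}{(z_1+z_2^2)^7},\qquad\text{so that}\qquad\frac{\partial s_0}{\partial z_1}=\frac{z_2^{13}(z_2^2-6z_1)}{(z_1+z_2^2)^8}.$$
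Let $s=-i\gamma(\tau)\chi_1(u)s_0$. The cutoff $\chi_1$ vanishes near $u=-1$ and equals $1$ near $\{|y|\le1\}$. The real function $\gamma$ is supported in $[8,d+10]$ and equals a constant $\gamma_0$ on $[10,d+9]$.

Let $\psi$ be the time-$\eta$ map of the compactly supported Hamiltonian $\Omega(x)\langle x,s(z)\rangle$, and put $H=\tilde H\circ\psi$. As $\psi$ is symplectic, $H$ has a gap. It agrees with $\tilde H$ near $0$ and near infinity. To prove Proposition 5.1 it remains to make $H$ convex.

*Step 1: the easy regions.* Where $|x|\ge3R/2$, (5.1) gives $D^2\tilde H\ge\sqrt\eta/R^2$. Since $\psi-\mathrm{id}=O(\eta)$ in $C^2$, we get $D^2H>0$ for $|x|\ge2R$. Assume from now on that $|x|\le2R$.

Where $\tau\le8$ or $\tau\ge d+10$, the map $\psi$ is the identity, and $D^2\tilde H>0$. Indeed its $zz$ block is at least $1/4$, its $xx$ block is at least a positive multiple of $\eta^2$, and its mixed block is $O(\eta^2)$. There remains the compact region $8\le\tau\le d+10$.

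*Step 2: expansion of the Hessian.* For $\xi\in C$ let $l_\xi=i\nabla_z\langle\xi,s\rangle$. For a smooth function $\Phi(z)$ put $\Gamma_\xi=d\Phi[l_\xi]$. Taylor's formula along the flow gives
$$\Phi\circ\psi=\Phi+\eta\Gamma_x+\tfrac12\eta^2\big(d\Gamma_x[l_x]+\Gamma_{is}\big)+\eta^3\Phi_3,$$
$$x\circ\psi=x+i\eta s+\tfrac12i\eta^2ds[l_x]+\eta^3x_3 ,$$
with $\Phi_3,x_3$ smooth in $(\eta,z,x)$. The vector field vanishes to order $12$ on $z_2=0$. So the coefficients of $\eta,\eta^2,\eta^3$ vanish there to orders $12,23,34$. With $\delta=|z_2|^9$, the coefficient of $\eta^j$ and its first two derivatives are therefore $O(\delta^j)$.

We test on vectors $Y=(\zeta,\xi/\eta)$, and write $\zeta'=\zeta+l_\xi$ and $N=|\zeta|+\delta|\xi|$. Differentiating the expansions, we obtain
$$D\psi\,Y=(\zeta^*,\xi^*/\eta),\qquad\zeta^*=\zeta'+O(\eta\delta N),\qquad\xi^*=\xi+O(\eta^2\delta N),$$
$$D^2\psi(Y,Y)=\big(O(N^2),\,O(\eta\delta N^2)\big),\tag{5.2}$$
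$$D^2(H_0\circ\psi)(Y,Y)=\mathcal Q+O(\eta\delta N^2),\qquad\mathcal Q:=D^2H_0(\zeta,\zeta)+d\Gamma_\xi[2\zeta+l_\xi].$$
In the last line $\Gamma_\xi=dH_0[l_\xi]=-\langle\xi,\dot s\rangle$, where $\dot s$ is the derivative of $s$ along the flow of $H_0$.

Suppose that at some point $ds$ is complex linear and $d\dot s=i\nu\,ds$ with $\nu$ real. Then $l_\xi$ has components $i\xi\,\overline{\partial s/\partial z_j}$, and $d\Gamma_\xi=\nu\langle l_\xi,\cdot\rangle$. At such a point
$$\mathcal Q=D^2H_0(\zeta,\zeta)+\nu(|\zeta'|^2-|\zeta|^2).\tag{5.3}$$

Since $V$ is convex and depends only on $x$, (5.2) gives $D^2(V\circ\psi)(Y,Y)\ge-O(\eta\delta N^2)$. Let $C_b$ bound the Hessians of $b$ and $b_1$. Let $\bar\mu$ be defined like $\mu$, but with $\varrho\equiv1$; then $\mu\le\chi\bar\mu$. The chain rule applied to $W$ now gives
$$D^2H(Y,Y)\ge\mathcal R+2\Lambda|\xi|^2-O(\eta)(|\zeta|^2+|\xi|^2),\tag{5.4}$$
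$$\mathcal R:=\mathcal Q+4\lambda|\xi|^2-C_b\,\chi\,(\lambda+\bar\mu)\,\big|\xi\cos\theta+d(\alpha w\sin\theta)[\zeta']\big|^2 .$$
The quadratic form $\mathcal R$ depends continuously on $z$, and is independent of $\varrho_0$, $\Lambda$ and $\eta$. For small $\alpha_0$ it is positive definite on the subspace $\xi=0$. It is also positive definite on the level $\tau=8$, where $s$ vanishes to infinite order and $\cos\theta=0$.

*Step 3: $\mathcal R$ is positive definite on $\mathcal T\cap\{\tau\ge8,\ z_2\ne0\}$.* On the axis, $dw=dz_1/z_2$, $ds=-i\gamma\,dw$ and $l_\xi=(-\gamma\xi/\bar z_2,0)$. Formula (5.3) applies with $\nu=a+4\alpha^2>0$, and gives $\mathcal Q=|\zeta|^2+\nu|\zeta_1'|^2$.

Let $C_0$ bound $C_b(\lambda+\bar\mu)$ for $8\le\tau\le9$, and require $C_0\alpha^2\le1$. Put $\vartheta=\theta+\varepsilon(\pi/2-\theta)$, with $\varepsilon\in(0,1)$ so small that $C_0(\vartheta-\theta)^2\le1$. On $[8,9]$ define $\gamma=2\tau\alpha^{-1}\cot\vartheta$. With $\varsigma=\alpha\zeta_1'/z_2$, we then have on the axis
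$$\mathcal R\ge|\zeta_2|^2+\frac{2\tau}{\alpha^2}|\varsigma+\xi\cot\vartheta|^2+8\tau(|\varsigma|^2+|\xi|^2)-C_0|\xi\cos\theta+\varsigma\sin\theta|^2 .$$
The subtracted term is at most $2C_0|\varsigma+\xi\cot\vartheta|^2+2(|\varsigma|^2+|\xi|^2)$. So $\mathcal R$ is positive definite.

On the axis for $9\le\tau\le d+4$ we have $\theta=0$. There $\mathcal R$ is positive definite exactly when
$$\frac{\nu}{1+\nu}\,\frac{\gamma^2}{2\tau}+4\lambda>C_b(\lambda+\bar\mu).$$
This holds at $\tau=9$. For any large $\gamma_0$ we can therefore continue $\gamma$ smoothly so that it holds throughout.

For $d+4\le\tau\le d+9$, on a neighborhood of $\{|y|\le1\}$, the function $s$ is holomorphic and $\dot s=is$. By (5.3),
$$\mathcal Q=|\zeta'|^2+|\zeta_1|^2\ge\tfrac14\big(|\zeta'|^2+\gamma_0^2|\partial s_0/\partial z_1|^2|\xi|^2\big)\ge\tfrac14|\zeta'|^2+c\,\gamma_0^2|z_2|^{26}|\xi|^2\tag{5.5}$$
with $c>0$, because $u$ stays away from $1/6$. In this range $\lambda$ and $\bar\mu$ vanish to infinite order on $z_2=0$. So for large $\gamma_0$, $\mathcal R$ is positive definite where $|y|\le1$ and $z_2\ne0$.

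Fix $\gamma$. Then take $\varrho_0$ so small that $\mathcal R$ is positive definite for $|y|\le\varrho_0$ and $8\le\tau\le d+4$.

*Step 4: the set $z_2=0$.* Let $\mathcal N=\{d+4<\tau<d+9,\ |z_2|<r_0\}$, with $r_0$ small enough for (5.5) to hold. We have $N=O(|\zeta'|+\delta|\xi|)$ and $\delta^3=|z_2|^{27}$. So by (5.2) and (5.5), the quantities
$$\delta N^2,\qquad|\zeta^*|^2,\qquad|\xi^*-\xi|^2,\qquad|z_2|^{26}(|\zeta|^2+|\xi|^2)$$
are all $O(\mathcal Q)$ on $\mathcal N$. Write
$$\tilde H=(\tau+\eta^2q(\tau)+V)+\eta^2W_1+\eta^2\Lambda|x|^2.$$
The function $W_1$ is independent of $\eta$ and $\Lambda$, and vanishes to infinite order on $\{z_2=0,\ \tau\ge d+4\}$. We estimate the three contributions to $D^2H(Y,Y)$.

By (5.2), the first is at least $(1-O(\eta))\mathcal Q$.

The second is $O(|z_2|^{27})(|\zeta|^2+|\xi|^2)$, uniformly in $\eta$. It is therefore at least $-\mathcal Q/2$ if $r_0$ is small. This fixes $r_0$.

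For the third we use $|d\Lambda|\le C\sqrt\Lambda$, valid for a nonnegative function with bounded Hessian. With $\Lambda$ evaluated at $\psi(z,x)$, the contribution is at least
$$2\Lambda|\xi^*|^2-O\big(\eta\sqrt\Lambda\,|\zeta^*||\xi^*|+\eta^2|\zeta^*|^2+\eta^2\sqrt\Lambda\,N^2\big).$$
Since $\sqrt\Lambda\,\delta^2\le\Lambda+\delta^4$, the error is $O(\eta)(\Lambda|\xi^*|^2+\mathcal Q)$.

Thus $D^2H\ge0$ over $\mathcal N$ for small $\eta$, whatever the choice of $\Lambda$.

*Step 5: conclusion.* Consider the compact set $\{8\le\tau\le d+10\}\setminus\mathcal N$. On it, $\mathcal R$ is positive definite wherever $\Lambda=0$, and is everywhere positive definite on the subspace $\xi=0$. Replacing $\Lambda$ by a large multiple makes $\mathcal R+2\Lambda|\xi|^2$ positive definite on the whole set. By (5.4), $D^2H>0$ there for small $\eta$. This proves Proposition 5.1. □

PROOF OF THEOREM 1.3. Use Proposition 5.1 in the variables $z_1,z_2,z_3$. Then use Lemma 4 in the variables $z_1,z_j$, for $j=2,\dots,n$. By Lemma 3 we obtain a transition from $(\frac12,\dots,\frac12)$ to $(\frac32,\dots,\frac32)$. Up to constants it equals $\frac14|z|^2$ near $0$ and $\frac34|z|^2$ near infinity.

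In these two regions replace it by $\varphi(|z|^2)$, with $\varphi$ smooth and convex. Near $0$ take $0<\varphi'(t)\le1/4$ for $t>0$, with $\varphi'(t)$ proportional to $t$ for small $t$. Subtract a constant so that $H(0)=0$. Near infinity continue the linear function by a small multiple of $t^2$, from the point where that parabola overtakes it, and round off the corner; then $\varphi'\ge3/4$.

The new trajectories are circles of frequency at most $1/2$ or at least $3/2$, so the gap persists. □
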